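# Fast global controllability of the multi-dimensional viscous Burgers system without a pressure: a convex hull criterion in convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscous Burgers system $y_t+(y\cdot\nabla)y-\Delta y=0$ in a smooth bounded convex domain of $\mathbb R^d$, $d\ge2$. The velocity is controlled on an open part $\Gamma$ of the boundary and vanishes on the rest. We prove that small time global null controllability holds if and only if the convex hull of $\Gamma$ contains the domain. The same condition characterizes small time global approximate controllability, and small time global exact controllability to trajectories with bounded gradient. In contrast with dimension one, no pressure-like control is needed. For interior controls, we obtain a sufficient condition in every smooth bounded domain, and we show that any open control set works on the torus. The proof uses thin counter-streaming jets, which carry momentum along a chord and are then destroyed by viscosity.

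## 1 Introduction

### 1.1 The system and the main results

Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected open set, and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. The unknown $y(t,x)\in\mathbb R^d$ solves

$$
\left\{\begin{aligned}
y_t+(y\cdot\nabla)y-\Delta y&=0&&\text{in }(0,T)\times\Omega,\\
y&=0&&\text{on }(0,T)\times(\partial\Omega\setminus\Gamma),\\
y(0)&=y_0&&\text{in }\Omega .
\end{aligned}\right.\tag{1}
$$

The control is the trace of $y$ on $\Gamma$, with all its components. Let $E_\Gamma$ be the space of continuous vector fields on $\overline\Omega$ that vanish on $\partial\Omega\setminus\Gamma$, with the uniform norm. A *trajectory* is a solution $y\in C([0,T];E_\Gamma)$ that is smooth in $(0,T]\times\Omega$.

**Theorem 1.** *Assume that $d\ge2$ and that $\Omega$ is convex. The following statements are equivalent.*

1. *$\Omega$ is contained in the convex hull of $\Gamma$.*
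2. *For every $T>0$ and $y_0\in E_\Gamma$, some trajectory starting from $y_0$ satisfies $y(T)=0$.*
3. *For every $T>0$, every $y_0\in E_\Gamma$ and every trajectory $\hat y$ with $\nabla\hat y$ bounded, some trajectory starting from $y_0$ satisfies $y(T)=\hat y(T)$.*
4. *For every $T>0$ and $y_0\in E_\Gamma$, the states reachable from $y_0$ at time $T$ are dense in $E_\Gamma$.*

The first statement means that $\overline\Gamma$ contains the extreme points of $\overline\Omega$. In a ball, one uncontrolled open patch, however small, destroys these properties. In a cube with smoothed edges, it suffices to act near the $2^d$ corners. By such a cube we mean $\{\sum_i F(x_i)<1\}$, where $F\ge0$ is smooth, convex and vanishes exactly on $[-1,1]$. The theorem is false for $d=1$ [10].

We deduce Theorem 1 from a result on interior controls, for which $\Omega$ may also be the torus $\mathbb T^d$:

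$$
y_t+(y\cdot\nabla)y-\Delta y=f\ \text{ in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0 .\tag{2}
$$

Put $E=E_\emptyset$ and fix $q\in(d+2,\infty)$. A *control in* an open set $\omega$ is a field $f\in L^q((0,T)\times\Omega)$ that vanishes outside $\omega$.

Parabolic estimates [14] and the maximum principle give a unique global solution $y\in C([0,T];E)$ with $\|\nabla y(t)\|_\infty\le Ct^{-1/2}$. For the a priori bound, one subtracts the solution of the heat equation with source $f$, whose gradient is bounded. The solution depends continuously on $(y_0,f)$. When $f=0$ we call it *free*. It is then smooth up to the boundary for $t>0$.

An open set $O\subset\Omega$ is *chord-closed* if it contains every segment of $\Omega$ whose two ends lie in $O$. On the torus, a segment is an embedded geodesic arc. We say that $\omega$ *spans* $\Omega$ if $\Omega$ is the only chord-closed open set containing $\omega$.

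**Theorem 2.** *Let $d\ge2$, let $\Omega$ be a smooth bounded domain or $\mathbb T^d$, and assume that $\omega$ spans $\Omega$. Let $T>0$ and $y_0\in E$. The set of states of (2) reachable at time $T$ with controls in $\omega$ is dense in $E$. It contains $\hat y(T)$ for every free solution $\hat y$.*

Every nonempty open set spans $\mathbb T^d$, since each point lies on a line whose two halves are dense. If $\Omega$ is convex, $\omega$ spans $\Omega$ exactly when its convex hull is $\Omega$. The next result shows that the condition is then necessary.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain. Let $K$ be the closed convex hull of $\Gamma$ for system (1), or of $\omega$ for system (2). Assume that $\Omega\not\subset K$. There is $T_*>0$ such that, for each $T<T_*$, some $y_0\in C_c^\infty(\Omega)$ cannot be steered to zero at time $T$. Moreover, the states reachable from zero, at all times together, are not dense.*

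For non-convex domains, we do not close the gap between Theorems 2 and 3.

### 1.2 The role of the pressure as a motivation

System (1) is the setting of J.-L. Lions' controllability problem for the Navier–Stokes equations, with the pressure and the incompressibility constraint removed. Marbach [16] studied the model $y_t+yy_x-y_{xx}=u(t)$ on an interval, with one controlled end and one Dirichlet wall. He proved its small time global null controllability. He also suggested that the force $u(t)$, which imitates a pressure gradient, is what makes such results possible.

The reason is simple. To sweep out a large initial state quickly, one needs a fast flow. This flow must then be stopped far from the control region, and a pressure can do so because it acts at a distance. The recent preprints [11, 15], which solve Lions' problem with no-slip walls, also use potential flows created by the pressure.

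**Question.** *Can a viscous flow be controlled globally and quickly when nothing acts at a distance? If so, from which regions?*

Theorem 1 answers this question for the Burgers system in convex domains.

### 1.3 Earlier results on Burgers equations

We start with dimension one. Local exact controllability to trajectories is due to Fursikov and Imanuvilov [8]. Without the force $u(t)$, the small time global results are negative:

- Díaz [5] found a pointwise constraint on reachable states.
- Fernández-Cara and Guerrero [7] estimated the minimal null control time in terms of the size of the data.
- Guerrero and Imanuvilov [10] proved that small time global null controllability fails even when both ends are controlled.

With the force $u(t)$, positive results were obtained by Chapouly [2] with two boundary controls and by Marbach [16] with one. Robin [17] extended the latter to the convection term $\gamma|y|^{\gamma-1}y_x$ with $\gamma>3/2$.

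In dimension two, Imanuvilov and Puel [12] studied a scalar Burgers equation, in which convection has a fixed direction. They obtained positive or negative global results in particular geometries. To our knowledge, no necessary and sufficient condition was known for the vector system, and the case of the torus with a localized force was open.

Our proof borrows several ideas. Shear flows, on which the nonlinear term vanishes, are used in [12], and concentrated ones resemble the Mikado flows of [4]. The idea of letting viscosity erase a thin structure comes from [16]. Coron, Marbach and Sueur [3] accelerate this process by cancelling moments. Section 5.4 follows the saturation method of Agrachev and Sarychev [1], in the short time form of [9], but enlarges a region of space instead of a set of modes. The first barrier of Section 2 is the one behind Díaz's obstruction.

### 1.4 Strategy for acting along a chord

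Consider a segment whose two ends lie in the control region. We show that one can add, almost instantly, an almost arbitrary field parallel to the segment and supported near it.

**Hyperbolic stage.** We launch many thin parallel jets. Each one consists of concentric layers moving in opposite directions, fed from the two ends. This requires $d\ge2$.

**Viscous stage.** The layers cancel each other by transverse diffusion. While they are still fast, they flush the errors of the first stage into the control region. They also carry a small signal, which remains when they have disappeared. A limit equation shows that the momentum deposited in this way can be prescribed.

A neighbourhood of the segment then acts as a new control region, and we iterate. The jets never touch the walls.

**Parabolic stage.** A local result turns approximate controllability into exact controllability.

Section 2 proves Theorem 3, and Section 3 studies the limit equation. Sections 4, 5 and 6 treat the three stages.

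### 1.5 A comparison lemma

In orthonormal coordinates, we write $x=(x_1,z)$ and $y=(a,b)$, with $z,b\in\mathbb R^{n}$ and $n=d-1$. Where no force acts, each component of $y$ lies in the kernel of $\mathcal L=\partial_t+y\cdot\nabla-\Delta$. In the next lemma, functions are continuous on a compact space-time cylinder and smooth inside.

**Lemma 1.** *(a) Let $c\ge0$ be bounded. Assume that $|\mathcal Lw|\le c|w|+F$ and $\mathcal L\Phi\ge c\Phi+F$, where $w$ may be vector-valued. If $|w|\le\Phi$ on the parabolic boundary, then $|w|\le\Phi$ everywhere.*

*(b) Assume that $\mathcal La=0$, that $\partial_1\underline a$ is bounded, and that*
$$\mathcal N\underline a:=\partial_t\underline a+\underline a\,\partial_1\underline a+b\cdot\nabla_z\underline a-\Delta\underline a\le0 .$$
*If $\underline a\le a$ on the parabolic boundary, then $\underline a\le a$ everywhere.*

*Proof.* (a) Let $k>\sup c$ and $\delta>0$. Suppose that $|w|$ first reaches $\Phi+\delta e^{kt}$ at some point, and take a unit vector $\mathsf e$ with $\mathsf e\cdot w=|w|$ there. At this point $\mathcal L(\Phi+\delta e^{kt}-\mathsf e\cdot w)\le0$. The assumptions bound the same quantity below by $(k-c)\delta e^{kt}>0$, a contradiction.

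(b) The difference $w=a-\underline a$ satisfies $\mathcal Lw+(\partial_1\underline a)w\ge0$, so the usual maximum principle applies. ∎

## 2 Obstruction outside the convex hull

*Proof of Theorem 3.* For a unit vector $e$, put $\ell_e(x)=e\cdot x-\max_{x'\in K}e\cdot x'$. No control acts on $\overline\Omega\cap\{\ell_e>0\}$. In coordinates where $e=e_1$, we have $\mathcal N(-2/\ell_e)=0$. Apply Lemma 1(b) on $\Omega\cap\{\ell_e>\delta\}$ and let $\delta\to0$. For every control, we get

$$
e\cdot y_0\ge0\quad\Longrightarrow\quad e\cdot y\ge-2/\ell_e\ \text{ on }\{\ell_e>0\}.\tag{3}
$$

Choose $x_*\in\Omega$ and $e$ with $\ell_e(x_*)>0$. Then (3) proves the last assertion of the theorem.

Let $B\Subset\Omega$ be a small ball centred at $x_*$. Take $\varphi\in C_c^\infty(B)$ with $\varphi\ge0$ and $\varphi(x_*)=1$, and let $y_0=A\varphi e$ with $A>0$. We may apply (3) to all directions close to $e$. Hence there are $\epsilon,C_0>0$, independent of $A$, $T$ and the control, such that $e'\cdot y\ge-C_0$ in $B$ whenever $|e'-e|\le\epsilon$. Minimizing over $e'$ gives

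$$
Q:=e\cdot y+C_0+1\ge1+\epsilon|y|\quad\text{in }B .
$$

Therefore $|\mathcal L\varphi|\le C_1Q$, where $C_1$ depends only on $\epsilon$ and $\varphi$. Since $\mathcal LQ=0$, we also have $\mathcal L\big(C_1(t+T)Q\big)=C_1Q$.

Choose $A=1/(C_1T)$. Then $\varphi\le C_1(t+T)Q$ on the parabolic boundary of $(0,T)\times B$, and hence everywhere. If $y(T)=0$, evaluation at $(T,x_*)$ yields $1\le2C_1(C_0+1)T$. ∎

## 3 Analysis of the thin jet limit system

### 3.1 Scaling and choice of the jet

For a small width $\varepsilon>0$, set $s=t/\varepsilon^2$, $\theta=z/\varepsilon$ and $Y=\varepsilon^2a$. We do not rescale $x_1$ or $b$. The free system becomes $\mathcal L_\varepsilon Y=0$, $\mathcal L_\varepsilon b=0$, where

$$
\mathcal L_\varepsilon=\varepsilon^2\mathcal L=\partial_s+Y\partial_1-\Delta_\theta+\varepsilon b\cdot\nabla_\theta-\varepsilon^2\partial_1^2 .
$$

Let $G(s,\theta)=(4\pi s)^{-n/2}e^{-|\theta|^2/4s}$. Our jet is the following solution of the heat equation:

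$$
H=\partial_s^4G=s^{-p}h(\theta/\sqrt s),\qquad p=4+n/2 .
$$

The function $h(\xi)$ is a multiple of $L_4^{(n/2-1)}(|\xi|^2/4)\,e^{-|\xi|^2/4}$. This Laguerre polynomial has simple positive roots. Thus $h$ is even, and $\nabla h\ne0$ wherever $h=0$.

Perturbations of the jet are governed by
$$\mathcal K=\partial_s+H\partial_1-\Delta_\theta\qquad\text{on }\mathbb R\times\mathbb R^n .$$
All our data for $\mathcal K$ start at a positive time, and have bounded derivatives of every order on compact time intervals. The Feynman–Kac formula gives a unique solution with the same properties.

### 3.2 Long time behaviour

Fix $m>n$. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\gamma(s,\theta)=s^{-n/2}\langle\theta/\sqrt s\rangle^{-m}$.

**Lemma 2.** *Let $0<s_1\le1$. Suppose that $\mathcal Kw=F$ for $s>s_1$, that $w(s_1)=0$, and that $|\partial_1^iF|\le Ds^{-4}G(2s,\theta)$ for $i\le3$. Then the limit $M(x_1)=\lim_{s\to\infty}\int w\,d\theta$ exists. For $i\le2$, $l\le1$ and $s\ge s_1$,*
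$$
|\partial_1^iM|\le CDs_1^{-p-2},\qquad|\partial_1^i\nabla_\theta^l(w-MG)|\le CDs_1^{-p-2}s^{-(1+l)/2}\gamma ,
$$
*where $C$ depends only on $d$ and $m$.*

*Proof.* Since $\partial_1$ commutes with $\mathcal K$, the maximum principle gives $|\partial_1^iw|\le CDs_1^{1-p}$ for $i\le3$. Thus $\tilde F=F-H\partial_1w$ satisfies
$$|\partial_1^i\tilde F|\le CDs_1^{1-p}s^{-4}G(2s,\theta)\qquad(i\le2).$$
We have $w(s)=\int_{s_1}^sG(s-s')*_\theta\tilde F(s')\,ds'$. Hence $M=\iint\tilde F\,d\theta\,ds$, and the first estimate follows.

For $s'\le s/2$, the mean value theorem gives
$$
\int|\nabla^lG(s-s',\theta-\theta')-\nabla^lG(s,\theta)|\,G(2s',\theta')\,d\theta'\le C(s'/s)^{1/2}s^{-l/2}\gamma(s,\theta).
$$
For $s/2\le s'<s$, we use $|\nabla^lG(s-s')|*G(2s')\le C(s-s')^{-l/2}G(2s)$. Finally, the part of $M$ due to times $s'\ge s/2$ is $O(Ds_1^{1-p}s^{-3})$. Integrating in $s'$ gives the second estimate. ∎

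### 3.3 Prescribing the deposited momentum

Let $L>0$, and let $I$ be a compact interval. For $F\in C_c^\infty\big((0,\infty)\times\{|x_1|>L\}\times\mathbb R^n\big)$, let $W$ be the solution of $\mathcal KW=F$ that vanishes for small $s$. Denote by $M_F$ the limit given by Lemma 2.

**Lemma 3.** *The functions $M_F$ form a dense subspace of $C(I)$.*

*Proof.* Take $F=f(x_1)\chi(s,\theta)$, where $\chi$ is a smooth probability density with compact support in $(0,\infty)\times\mathbb R^n$. Let $(S,\Xi)$ have law $\chi$, and let $\mathsf B$ be an independent Brownian motion in $\mathbb R^n$. The operator $\mathcal K$ is the Fokker–Planck operator of $dx_1=H\,ds$, $d\theta=\sqrt2\,d\mathsf B$. Therefore

$$
M_F(x_1)=\mathbb E\,f(x_1-X),\qquad X=\int_S^\infty H\big(s,\Xi+\sqrt2\,\mathsf B_{s-S}\big)\,ds .
$$

The variable $X$ is bounded. Since $H$ solves the heat equation,

$$
\mathbb EX=\mathbb E\int_S^\infty H(2s-S,\Xi)\,ds=-\frac12\iint\chi\,\partial_s^3G .
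$$

This number becomes arbitrarily large when $\chi$ concentrates near $(s,0)$ with $s$ small.

Fix $\chi_0\in C_c^\infty(\mathbb R)$ equal to $1$ near $[-L,L]$, and an integer $l\ge0$. Let $f=(1-\chi_0)x_1^{l+1}$, cut off beyond all possible values of $x_1-X$ for $x_1\in I$. On $I$,

$$
M_F=\mathbb E(x_1-X)^{l+1}+O(1)=-(l+1)(\mathbb EX)\,x_1^l+P_\chi(x_1)+O(1).
$$

Here $P_\chi$ is a polynomial of degree less than $l$, and $O(1)$ is uniform in $\chi$. Divide by $\mathbb EX$ and let $\mathbb EX\to\infty$. By induction on $l$, the closure of our subspace contains every polynomial. ∎

## 4 Hyperbolic stage and launching of the jets

### 4.1 Setting

For an open set $O\subset\Omega$, we write $y_0\rightsquigarrow_Oy_1$ if the following holds. For every $\delta>0$, some control in $O$ steers $y_0$ to within $\delta$ of $y_1$, in a time less than $\delta$. This relation is transitive: choose the second control first, and use continuity with respect to the initial data.

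Our goal until the end of Section 5.3 is the following statement.

**Proposition 1.** *Let $d\ge2$. Suppose that, in some orthonormal coordinates, $[-L,L]\times\{0\}$ is a segment of $\Omega$ with both ends in $O$. There is $\rho>0$ such that, for all $y_0\in E$, $g\in C_c^\infty(-L,L)$ and $\psi\in C_c^\infty(\{|z|<\rho\})$,*
$$y_0\rightsquigarrow_Oy_0+g(x_1)\psi(z)e_1 .$$

After a short free evolution, we may assume that $y_0=(a_0,b_0)$ is smooth on $\overline\Omega$.

**Geometry.** Let $D_\pm$ be the closed balls of radius $4\rho$ centred at $(\pm L,0)$. We take $\rho$ so small that these balls are disjoint and lie in $O$, and that the closed $5\rho$-neighbourhood of the segment is embedded in $\Omega$. Put
$$U=\Omega\setminus(D_-\cup D_+),\qquad I=[-L-\rho,L+\rho].$$
Let $\zeta=\zeta_1(x_1)\zeta_2(z)$ be a smooth cutoff with values in $[0,1]$. It equals $1$ on $[-L,L]\times\{|z|\le2\rho\}$ and is supported in $I\times\{|z|\le3\rho\}$. On $\overline U\cap\operatorname{supp}\zeta$ we have $|x_1|<L$. Thus, in $U$, $\partial_1\zeta=0$, and $\zeta$ varies only where $|z|\ge2\rho$.

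**Controls.** We will define a *reference* $y^*$ on $[0,T]\times\overline\Omega$. It is continuous, smooth on each of finitely many closed time intervals, zero on $\partial\Omega$, and equal to $y_0$ at $t=0$.

We solve the free equation in $U$, with $y=y^*$ on the parabolic boundary. The solution is global by the maximum principle, and $y_t,\nabla^2y\in L^q$. We then extend $y-y^*$ to $D_\pm$ by a linear operator that is bounded on $C^0$, $L^q$ and $W^{2,q}$. This gives a solution of (2) with a control in $O$. It is therefore enough to estimate $y-y^*$ in $U$.

**Parameters.** Set $\kappa=1/(40p)$ and

$$
s_1=\varepsilon^{2\kappa},\qquad s_2=\varepsilon^{\kappa-2},\qquad R=\varepsilon^{(\kappa-1)/n},\qquad\mu=\varepsilon^2R^n=\varepsilon^{1+\kappa}.
$$

The axes of the jets are the lines $z=z_j=\varepsilon\theta_j$, where $\theta_j\in R\mathbb Z^n$ and $|z_j|<\rho$. We use the weights

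$$
\xi_j=\frac{\theta-\theta_j}{\sqrt s},\qquad\varpi_j=\langle\xi_j\rangle^{-m},\qquad\Pi=\zeta\sum_j\varpi_j,\qquad\Upsilon=s^{-n/2}\Pi .
$$

If we omit an axis nearest to $\theta$, the sum of the remaining $\varpi_j$ is at most $Cs^{n/2}R^{-n}$. Hence

$$
\Upsilon\le C(s^{-n/2}+R^{-n}),\qquad\sum_{i\ne j}\varpi_i\varpi_j\le Cs^{n/2}R^{-n}\sum_j\varpi_j .\tag{4}
$$

For $|z|\ge2\rho$ we have $\varpi_j\le C(\varepsilon^2s)^{m/2}$. There are at most $C\varepsilon^{-n}$ axes, and $\varepsilon^2s_2=\varepsilon^\kappa$. We can thus fix $m>8p$, depending only on $d$, such that

$$
(1+s^{-4p})\sum_j\varpi_j\le C\varepsilon^{10}\qquad\text{for }|z|\ge2\rho,\ 0<s\le s_2 .\tag{5}
$$

### 4.2 Propagation of the fronts

In this subsection $\varepsilon$ is fixed, and constants may depend on it. For a small initial width $r$, put

$$
s_0=(r/\varepsilon)^2,\qquad A=\varepsilon^{-2}s_0^{-p},\qquad\sigma=\frac1{r^3A},\qquad\bar a(z)=A\sum_jh\Big(\frac{z-z_j}r\Big).
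$$

Note that $A\ge cr^{-9}$ and $\sigma\le Cr^6$. On $[0,2\sigma]$, the reference is $y^*=y_0+\min(1,t/\sigma)\,\zeta\bar a\,e_1$.

**Lemma 4.** *If $r$ is small enough, then at time $2\sigma$ we have, in $U$,*
$$
|a-a_0-\zeta\bar a|\le\varepsilon A\,\Pi(s_0)+r^2,\qquad|b-b_0|\le r^2A\,\Pi(s_0)+r^2 .
$$

*Proof.* **Away from the axes.** The maximum principle gives $|b|\le\|b_0\|_\infty$. Let $\tilde\Pi=\zeta\sum_j\langle(z-z_j)/r\rangle^{-2m}$. Since $\partial_1\tilde\Pi=0$ in $U$, we have $|\mathcal L\tilde\Pi|\le Cr^{-2}\tilde\Pi+Cr^{2m}$. For small $r$, the function $\Phi=e^{Ct/r^2}\tilde\Pi+2Cr^{2m}t$ then satisfies, on $[0,2\sigma]$,
$$\mathcal L\Phi\ge0,\qquad\tilde\Pi\le\Phi\le2\tilde\Pi+r^{2m}.$$
Lemma 1(a) gives $|a|\le C+CA\Phi$. Hence $|\mathcal L(y-y_0)|=|\mathcal Ly_0|\le C+CA\Phi$. Using $\mathcal L(t\Phi)\ge\Phi$, we obtain
$$|a-a_0|\le CA\Phi+Ct,\qquad|b-b_0|\le CAt\Phi+Ct .$$

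This proves the estimate for $b$. It also proves the estimate for $a$ where $\zeta=0$. At distance at least $kr$ from all the axes, $\tilde\Pi\le k^{-m}\Pi(s_0)$, so the estimate holds there for a large fixed $k$. At the remaining points, $\zeta=1$ and $\Pi(s_0)\ge\langle k\rangle^{-m}$.

It remains to prove that $|a(2\sigma)-\bar a|=o(A)$, uniformly on $U\cap\{|x_1|<L,\ |z|\le3\rho/2\}$. We prove the lower bound. The upper bound follows by the symmetry $(x_1,a)\mapsto(-x_1,-a)$.

**Ahead of the front.** Fix $\delta>0$. Choose $\lambda>0$, independent of $r$, such that $\bar a$ varies by at most $\delta A$ on balls of radius $2\lambda r$. Define
$$\mathcal C(z')=U\cap\{|x_1|<L,\ |z-z'|<\lambda r\}.$$
Its boundary consists of a lateral part and two caps on $\partial D_\pm$.

Fix $|z_*|\le3\rho/2$ and put $\alpha=\bar a(z_*)-\delta A$. For $|z'-z_*|\le\lambda r$ and $C$ large, the function
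$$\min(\alpha,0)-\|a_0\|_\infty-CAr^{-2}\big(|z-z'|^2+(2n+1)t\big)$$
is a subsolution in $\mathcal C(z')$, and it lies below $a$ on the parabolic boundary. Evaluating at $z=z'$ gives

$$
a\ge\min(\alpha,0)-C_1r^{-5}\quad\text{on }[0,2\sigma]\times\overline{\mathcal C(z_*)}.\tag{6}
$$

If $\alpha\le\delta A$, this already gives $a\ge\bar a(z_*)-3\delta A$ for small $r$.

**The front.** Assume now that $\alpha>\delta A$. On $[\sigma,2\sigma]\times\mathcal C(z_*)$, set
$$\phi=x_1+L+1+(2L+2)\Big(\frac{|z-z_*|^2}{\lambda^2r^2}+1-\frac t\sigma\Big).$$
Then $1\le|\nabla\phi|^2\le\nu:=Cr^{-2}$. Define
$$P(\phi)=\frac{\alpha}{1+e^{\alpha\phi/2\nu}},\qquad\underline a=P(\phi)-C_1r^{-5}-1 .$$
Since $P''=-(\alpha-2P)P'/2\nu$, we find

$$
\mathcal N\underline a=P'\Big[P\Big(1-\frac{|\nabla\phi|^2}\nu\Big)+\frac{\alpha|\nabla\phi|^2}{2\nu}+O(r^3A+r^{-5})\Big].
$$

We have $P'<0$. The bracket is positive for small $r$, because $\alpha/2\nu\ge cr^2A\ge c'r^{-7}$. So $\underline a$ is a subsolution.

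At $t=\sigma$ and on the lateral boundary, $\phi\ge1$. There $P\le1$, and $\underline a\le a$ by (6). On the caps, $a\ge\alpha-\|a_0\|_\infty\ge\underline a$. Lemma 1(b) yields $a\ge\underline a$.

At $t=2\sigma$ and $z=z_*$ we have $\phi\le-1$, hence $P\ge\alpha-1$. Once more $a\ge\bar a(z_*)-3\delta A$ for small $r$. ∎

We fix such an $r$, with $s_0<s_1$ and $\sigma\le\varepsilon$. We shift time so that this stage ends at $s=s_0$.

## 5 Viscous stage and dissipation of the jets

Fix $W$ as in Lemma 3, such that $M=M_F$ is as close to $g$ in $C(I)$ as we wish. Let $s_W\in(0,1]$ be such that $W=0$ for $s\le s_W$. We take $\varepsilon$ so small that $s_1<s_W$. From now on, constants may depend on $W$, $\psi$, $y_0$ and the geometry, but not on $\varepsilon$ or $r$.

### 5.1 The reference trajectory

The signal carried by each jet has size $\mu$. The transverse velocity bends the jet and creates an error of size $\varepsilon$, which is larger than $\mu$. We correct this error explicitly. It is odd in $\theta$, so it deposits no momentum.

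Let $b_0^j(x_1)$ be a compactly supported extension of $b_0(\cdot,z_j)|_I$, with all derivatives bounded uniformly in $j$. Define $B_j$ and $V_j$ to be zero for $s\le s_1$ and, for $s>s_1$, by

$$
\mathcal K(b_0^j+B_j)=0,\qquad\mathcal KV_j=-(b_0^j+B_j)\cdot\nabla_\theta H .
$$

The maximum principle gives $|\partial_1^iB_j|\le C$ for $i\le3$. Since $H$ is even in $\theta$, $B_j$ is even and $V_j$ is odd. The limit in Lemma 2 is thus zero for $V_j$. With $N=p+3$, that lemma gives, for $i\le2$ and $l\le1$,

$$
\begin{aligned}
s^{l/2}|\partial_1^i\nabla_\theta^lW|&\le C\gamma\,\mathbf 1_{s\ge s_W},\\
s^{l/2}|\partial_1^i\nabla_\theta^lB_j|&\le Cs_1^{-N}\gamma,\\
s^{l/2}|\partial_1^i\nabla_\theta^lV_j|&\le Cs_1^{-N}s^{-1/2}\gamma .
\end{aligned}\tag{7}
$$

We now translate $B_j$ and $V_j$ by $\theta_j$, keeping their names. Let $H_j$ and $W_j$ be the corresponding translates of $H$ and $W$. Put
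$$\mathcal H=\sum_jH_j,\qquad Z_j=\mu\psi(z_j)W_j+\varepsilon V_j,\qquad Z=\sum_jZ_j,\qquad B=\sum_jB_j .$$
On $[s_0,s_2]$, the reference is $y^*=(\varepsilon^{-2}Y^*,b^*)$, where

$$
Y^*=\varepsilon^2a_0+\zeta(\mathcal H+Z),\qquad b^*=b_0+\zeta B .
$$

It matches the previous reference at $s_0$. In $B$ and $\partial_1B$, the term of the nearest axis is bounded, and the others add up to $O(s_1^{-N}R^{-n})=o(1)$. Hence $|b^*|+|\partial_1b^*|\le C$, and $|b|\le C$ by the maximum principle.

The errors $v=Y-Y^*$ and $\beta=b-b^*$ vanish on $\partial U$. Lemma 4 reads

$$
|v(s_0)|\le\varepsilon s_0^{-p}\Pi+\varepsilon^4s_0,\qquad|\beta(s_0)|\le s_0^{1-p}\Pi+\varepsilon^2s_0 .\tag{8}
$$

**Lemma 5.** *In $U$, for $s_1<s\le s_2$,*
$$
s|\mathcal L_\varepsilon v|\le C\big(\varepsilon^\kappa|v|+\varepsilon|\beta|s^{-7/2}\Upsilon+\mu\varepsilon^{\kappa/2}\Upsilon+\varepsilon^4s\big),\tag{9}
$$
$$
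|\mathcal L_\varepsilon\beta|\le C\big(|v|+\mu\Upsilon+\varepsilon^{3/4}s^{-1/2}\Upsilon+\varepsilon^2\big).\tag{10}
$$
*For $s_0<s<s_1$, estimate (9) holds with $|\beta|$ replaced by $1$, and $|\mathcal L_\varepsilon\beta|\le C(|v|+s^{-p}\Pi+\varepsilon^2)$.*

*Proof.* We have $\mathcal L_\varepsilon v=-\mathcal L_\varepsilon Y^*$, $\mathcal L_\varepsilon\beta=-\mathcal L_\varepsilon b^*$ and $\mathcal L_\varepsilon y_0=Y\partial_1y_0+O(\varepsilon^2)$. This settles the region outside $\operatorname{supp}\zeta$. Where $|z|\ge2\rho$, the profiles contribute $O(\varepsilon^9(1+|v|))$, by their equations, (5) and (7). We may therefore assume that $\zeta=1$ locally. There $|x_1|<L$, so $\mathcal KW=0$.

For $s<s_1$, we have $Z=0$ and $B=0$. The claims follow from $\mathcal L_\varepsilon\mathcal H=\varepsilon b\cdot\nabla_\theta\mathcal H$.

For $s>s_1$, put $\mathcal R=\varepsilon b\cdot\nabla_\theta-\varepsilon^2\partial_1^2$. The equations of the profiles give

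$$
\begin{aligned}
\mathcal L_\varepsilon Y^*={}&(Y-\mathcal H)\partial_1Y^*+\varepsilon\sum_j(b-b_0^j-B_j)\cdot\nabla_\theta H_j\\
&+\sum_{i\ne j}H_i\partial_1Z_j+\varepsilon^2\mathcal H\,\partial_1a_0+\mathcal RZ+O(\varepsilon^4),\\
\mathcal L_\varepsilon b^*={}&(Y-\mathcal H)\partial_1b^*+\sum_jH_j\partial_1(b_0-b_0^j)+\sum_{i\ne j}H_i\partial_1B_j+\mathcal RB+O(\varepsilon^2).
\end{aligned}
$$

Every negative power of $s_1$ that occurs below is at most $s_1^{-4p}=\varepsilon^{-1/5}$. By (4), on $[s_1,s_2]$,
$$\varepsilon\sqrt s\le\varepsilon^{\kappa/2},\qquad\Upsilon+\sqrt s\,\Upsilon\le Cs_1^{-n/2},\qquad\mu s\Upsilon\,\mathbf 1_{s\ge s_W}\le C\varepsilon^\kappa .$$
By (7), the quantities $|Z|$, $|\partial_1Z|$, $|\partial_1^2Z|$ and $\sqrt s|\nabla_\theta Z|$ are at most $CJ$, where
$$J=\mu\Upsilon\,\mathbf 1_{s\ge s_W}+\varepsilon s_1^{-N}s^{-1/2}\Upsilon .$$
The preceding bounds imply

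$$
sJ\le C\varepsilon^\kappa,\qquad sJ^2+\varepsilon\sqrt s\,J\le C\mu\varepsilon^{\kappa/2}\Upsilon .\tag{11}
$$

Since $Y-\mathcal H=v+\varepsilon^2a_0+Z$, this controls $(Y-\mathcal H)\partial_1Y^*$ and $\mathcal RZ$. Next, write
$$b-b_0^j-B_j=\beta+O(\varepsilon|\theta-\theta_j|)+\sum_{i\ne j}B_i .$$
The term $\beta$ gives the second term of (9). By (4) and $R^{-n}=\varepsilon^{1-\kappa}$, all the other terms of $\mathcal L_\varepsilon Y^*$ that contain a profile are bounded by $C\varepsilon^{9/5}\Upsilon/s$. This proves (9).

In $\mathcal L_\varepsilon b^*$, the first term is at most $C(|v|+J+\varepsilon^2)$. The next three are at most $C\varepsilon^{4/5}s^{-1/2}\Upsilon$, again by (4) and (7). This proves (10). ∎

### 5.2 Flushing the errors

The first case of the next lemma is the main stability estimate. It says that errors decay faster than the jets themselves, as long as the jets are fast. Put $\eta=\kappa/8$.

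**Lemma 6.** *There are $\delta_*,C>0$ such that the following holds for small $\varepsilon$. Let $0<c_0\le1$ and $c_1\ge\varepsilon^4$. Consider an interval $[s',s'']$ and a function $\Theta$ of one of two types:*

*(a) $s'=s_0$, $s''\le1$, $\Theta=c_0s^{-\alpha}$ with $0\le\alpha\le2p$, and*
$$|Y-\zeta\mathcal H|\le\delta_*s^{-p}\quad\text{on }[s',s'']\times U;\tag{12}$$

*(b) $[s',s'']=[1,s_2]$ and $\Theta=c_0s^{\eta-n/2}$.*

*Put $F=\Theta\Pi+c_1s$. Assume that $w=0$ on $\partial U$, that $|w|\le F$ at time $s'$, and that $s|\mathcal L_\varepsilon w|\le\frac\eta4|w|+F$. Then $|w|\le CF$ on $[s',s'']\times U$.*

*Proof.* It suffices to find, on each of at most two consecutive time intervals, a function $\Phi$ comparable to $\Theta\Pi$ such that

$$
s\mathcal L_\varepsilon\Phi\ge\tfrac\eta2\Phi-C\varepsilon^{10}s .\tag{13}
$$

Lemma 1(a) then applies with a fixed multiple of $\Phi+c_1s$. For the functions below, (13) follows from (5), and from (12) in case (a), in the region $|z|\ge2\rho$. So we compute where $\zeta=1$.

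Let $\mathcal A=-\Delta_\xi-\frac12\xi\cdot\nabla_\xi$. For any profile $\Psi$,

$$
s\mathcal L_\varepsilon[\Psi(\xi_j)]=(\mathcal A\Psi+\varepsilon\sqrt s\,b\cdot\nabla\Psi)(\xi_j).\tag{14}
$$

Also, $\langle\xi\rangle^m\mathcal A\langle\xi\rangle^{-m}\to m/2$ as $|\xi|\to\infty$.

**Case (a).** Let $\Psi=\langle\xi\rangle^{-m}e^{-\lambda h^2}$. On the compact zero set of $h$,
$$\mathcal A\Psi/\Psi=\langle\xi\rangle^m\mathcal A\langle\xi\rangle^{-m}+2\lambda|\nabla h|^2 .$$
Fix $\lambda$ so large that this exceeds $2p+3$. At infinity, $\mathcal A\Psi/\Psi\to m/2>2p+3$. The set $\{\mathcal A\Psi\le(2p+3)\Psi\}$ is therefore compact and contains no zero of $h$. Hence, for some $\Lambda>0$,

$$
\mathcal A\Psi+\Lambda h^2\ge(2p+3)\Psi\quad\text{on }\mathbb R^n.\tag{15}
$$

We produce the term $\Lambda h^2$ by tilting the barrier in the direction of the flow. Define
$$\Phi_j=\Psi(\xi_j)+\Lambda s^{p-1}x_1h(\xi_j)=\big(1+O(s^{p-1})\big)\Psi(\xi_j).$$
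The transport term is $sY\partial_1\Phi_j=\Lambda s^pY\,h(\xi_j)$. By (12), $s^pY=\sum_ih(\xi_i)+O(\delta_*)$. We sum over $j$, use (4) for the terms with $i\ne j$, and apply (14) and (15):

$$
s\mathcal L_\varepsilon\sum_j\Phi_j\ge\big(2p+3-C(\delta_*+s^{p-1}+\varepsilon+R^{-n})\big)\sum_j\Psi(\xi_j).
$$

If $\delta_*$ and $s_*>0$ are small constants, the right-hand side is at least $(2p+1)\sum_j\Phi_j$ for $s\le s_*$. Thus $\Phi=\Theta\zeta\sum_j\Phi_j$ satisfies (13) up to time $s_*$. On $[s_*,1]$, formula (14) shows that $\Phi=(s/s_*)^{C'}\Theta\Pi$ works for a large constant $C'$.

**Case (b).** We have $\mathcal Ae^{-|\xi|^2/4}=\frac n2e^{-|\xi|^2/4}$. For small $\lambda>0$, the profile $\Psi=e^{-|\xi|^2/4}+\lambda\langle\xi\rangle^{-m}$ therefore satisfies
$$\mathcal A\Psi\ge\big(\tfrac n2-\tfrac\eta4\big)\Psi,\qquad|\nabla\Psi|\le C\Psi .$$
Since $\varepsilon\sqrt s\le\varepsilon^{\kappa/2}$, the function $\Phi=\Theta\zeta\sum_j\Psi(\xi_j)$ satisfies (13). ∎

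### 5.3 Proof of Proposition 1

We apply Lemma 6 to $v$ and $\beta$, divided by suitable constants. Note that $\Pi\le C$ for $s\le1$.

**Persistence of the jets.** Use $|\beta|\le C$ in (9), and take $\Theta=\varepsilon s^{-p}$. By (8), as long as (12) holds,

$$
|v|\le C(\varepsilon s^{-p}\Pi+\varepsilon^4s).\tag{16}
$$

With (11), this gives $|Y-\zeta\mathcal H|\le C\varepsilon^\kappa s^{-p}$, which is strictly better than (12). By continuity, (12) and (16) hold on all of $[s_0,1]$.

**The transverse error.** Lemma 5 and (16) give $s|\mathcal L_\varepsilon\beta|\le C(s_1s^{-p}\Pi+\varepsilon^2s)$ on $[s_0,1]$. Here we use $s\le s_1$ before time $s_1$, and $\varepsilon^{3/4}\le s_1$ afterwards. By (8) and Lemma 6,

$$
|\beta|\le Cs_1s^{-p}\quad\text{on }[s_0,1].\tag{17}
$$

**Improved longitudinal error.** Insert (17) in (9). Before time $s_1$, use $1\le s_1s^{-p}$ instead. Since $\varepsilon s_1=\mu\varepsilon^\kappa$, Lemma 6 applies with $\Theta=\mu\varepsilon^{\kappa/2}s^{-2p}$. We get

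$$
|v(1)|\le C(\mu\varepsilon^{\kappa/2}\Pi+\varepsilon^4).\tag{18}
$$

**Dissipation.** On $[1,s_2]$ we have $\Upsilon\le C$ and $s^\eta\le\varepsilon^{-\kappa/4}$. Using only $|\beta|\le C$, Lemma 6(b) gives $|v|\le C(\varepsilon s^\eta\Upsilon+\varepsilon^4s)$. By (10), $|\mathcal L_\varepsilon\beta|\le C\varepsilon^{3/4}$. Together with (17), this yields $|\beta|\le Cs_1s$.

Insert this bound in (9) and apply Lemma 6(b) again, starting from (18):

$$
|v|\le C(\mu\varepsilon^{\kappa/4}\Upsilon+\varepsilon^{2+\kappa})\quad\text{on }[1,s_2].\tag{19}
$$

Returning to (10), the maximum principle gives
$$
\|\beta(s_2)\|_\infty\le Cs_1+C\int_1^{s_2}\Big[(\mu+\varepsilon^{3/4}s^{-1/2})(s^{-1/2}+R^{-n})+\varepsilon^2\Big]ds\le C\varepsilon^\kappa .
$$
Since $R^2\le s_2$, we have $\mu\Upsilon(s_2)\le C\mu R^{-n}=C\varepsilon^2$. Thus (19) gives $\varepsilon^{-2}|v(s_2)|\le C\varepsilon^{\kappa/4}$. We conclude that $y-y^*\to0$ uniformly at the final time.

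**The final state.** By (4) and (7), the functions $\varepsilon^{-2}\mathcal H$, $\varepsilon^{-1}\sum_jV_j$ and $B$ tend uniformly to zero at time $s_2$. By Lemma 2,

$$
\varepsilon^{-2}\mu\sum_j\psi(z_j)W_j(s_2)=M(x_1)\sum_j(\varepsilon R)^n\psi(z_j)\,G(\varepsilon^\kappa,z-z_j)+O(s_2^{-1/2}).
$$

This is a Riemann sum. Its mesh $\varepsilon R\le\varepsilon^\kappa$ is much smaller than the width $\varepsilon^{\kappa/2}$ of the Gaussian, so it converges uniformly to $M\psi$.

The final state therefore tends to $y_0+\zeta M\psi e_1$, and the total time is at most $2\varepsilon+\varepsilon^\kappa$. Since $M$ is arbitrarily close to $g$ on $I$, and $\zeta g\psi=g\psi$, the proposition follows. ∎

### 5.4 From chords to approximate controllability

**Proposition 2.** *Let $d\ge2$, and assume that $\omega$ spans $\Omega$. For every $T>0$ and $y_0\in E$, the states reachable at time $T$ with controls in $\omega$ are dense in $E$.*

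*Proof.* Let $\mathcal G$ be the set of $\phi\in E$ such that $y\rightsquigarrow_\omega y+\lambda\phi$ for all $y\in E$ and $\lambda\in\mathbb R$. By transitivity, $\mathcal G$ is a closed subspace of $E$. It contains $C_c^\infty(\omega)$. Indeed, adding $(t/\tau)\phi$ to a smooth free solution on $[0,\tau]$ only requires a force in $\operatorname{supp}\phi$.

By partitions of unity, there is a largest open set $O$ such that $C_c^\infty(O)\subset\mathcal G$. It contains $\omega$.

**Controls in $O$ can be imitated.** We claim that $y_0\rightsquigarrow_Oy_1$ implies $y_0\rightsquigarrow_\omega y_1$. Let $y$ solve (2) on $[0,\tau]$ with a control $f$ in $O$. By density, we may assume that $f\in C_c^\infty((0,\tau)\times O)$.

Put $t_i=i\tau/k$. Let $y^k$ start from $y_0$, evolve freely on each $(t_i,t_{i+1})$, and jump by $\int_{t_i}^{t_{i+1}}f\,dt$ at time $t_{i+1}$. The fields $y^k$ are uniformly bounded. On $[t_i,t_{i+1})$, set $r^k(t)=\int_{t_i}^tf$, which is $O(1/k)$ in $C^2$. The function $w=y^k+r^k-y$ is continuous in time and satisfies

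$$
(\partial_t+y^k\cdot\nabla-\Delta)w=(y^k\cdot\nabla-\Delta)r^k-\big((w-r^k)\cdot\nabla\big)y .
$$

Since $\|\nabla y(t)\|_\infty$ is integrable, the maximum principle and Grönwall's lemma give $y^k(\tau)\to y(\tau)$.

Each jump belongs to $\mathcal G$. It can thus be approximated, in an arbitrarily short time, by a control in $\omega$. Choosing these controls from the last to the first proves the claim.

**The set $O$ is chord-closed.** Let $x$ be an interior point of a segment of $\Omega$ with both ends in $O$. Tilting the segment slightly around $x$, we obtain $d$ such segments with linearly independent directions.

Let $e$ be one of these directions. By Proposition 1, the claim, and the density of sums of tensor products, $\varphi e\in\mathcal G$ for every scalar test function $\varphi$ supported close enough to $x$. Since the directions form a basis, $x\in O$.

**End of the proof.** As $\omega$ spans $\Omega$, we get $O=\Omega$, and hence $\mathcal G=E$. Fix a target $y_1$ and $\delta>0$. Choose $\delta'\in(0,T)$ such that free solutions starting within $\delta'$ of $y_1$ remain within $\delta$ of $y_1$ during a time $\delta'$. Wait until time $T-\delta'$, move to within $\delta'$ of $y_1$ in a time less than $\delta'$, and wait again until $T$. ∎

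## 6 Parabolic stage and exact controllability

### 6.1 A local result

The local step is classical [6, 8]. We recall its proof in the form that we need. Let $P$ be a bounded vector field and $Q$ a bounded matrix field on $(0,T)\times\Omega$, and put $\mathcal P=\partial_t-\Delta+P\cdot\nabla+Q$. We use the following known fact.

*For every ball $\omega_0\Subset\Omega$ and every $w_0\in L^2(\Omega)^d$, there is $g\in L^2((0,T)\times\omega_0)^d$ such that the solution of $\mathcal Pw=g$, $w|_{\partial\Omega}=0$, $w(0)=w_0$ vanishes at time $T$. Moreover $\|g\|_{L^2}\le C\|w_0\|_{L^2}$, where $C$ depends on $P$ and $Q$ only through their bounds.*

The scalar statement is in [6], and rests on the Carleman inequality of [13]. For systems, one sums that inequality over the components and absorbs the coupling term. The same proof applies on the torus.

**Lemma 7.** *Let $\omega\subset\Omega$ be open and nonempty. If $w_0\in E$ is small enough, there are a bounded control $f$ in $\omega$ and $w\in C([0,T];E)$ such that*
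$$\mathcal Pw+(w\cdot\nabla)w=f,\qquad w(0)=w_0,\qquad w(T)=0 .$$

*Proof.* We first obtain bounded controls for the linear equation. Take $\omega_0\Subset\omega$. Let $w^1$ be the controlled solution above, and $w^0$ the uncontrolled one. Let $\vartheta(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. Let $\chi\in C_c^\infty(\omega)$ be equal to $1$ near $\overline{\omega_0}$.

The function $\tilde w=w^1-\vartheta w^0$ vanishes at $t=0$, and its source is bounded outside $\omega_0$. Local $L^q$ estimates bound $\tilde w$ and $\nabla\tilde w$ by $C\|w_0\|_\infty$ on $\operatorname{supp}(1-\chi)$. Therefore $w=\vartheta w^0+(1-\chi)\tilde w$ joins $w_0$ to $0$. Its control $f$ is supported in $\operatorname{supp}\chi$, and $\|f\|_\infty+\|w\|_\infty\le C\|w_0\|_\infty$.

Now replace $P$ by $P+\bar w$, where $\|\bar w\|_\infty\le1$. The constant $C$ can be chosen uniformly in $\bar w$. To $\bar w$ we associate the set of solutions that join $w_0$ to $0$ with these support and size conditions.

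If $C\|w_0\|_\infty\le1$, this set is a nonempty convex subset of the unit ball of $L^\infty$. By energy estimates, the map has a closed graph and a relatively compact range in $L^2((0,T)\times\Omega)$. Kakutani's theorem gives a fixed point. ∎

### 6.2 Proofs of the main theorems

*Proof of Theorem 2.* Density is Proposition 2. To reach $\hat y(T)$, first steer $y_0$ close to $\hat y(T/2)$ at time $T/2$. Then apply Lemma 7 on $[T/2,T]$ to $w=y-\hat y$, with $P=\hat y$ and $Qw=(w\cdot\nabla)\hat y$. ∎

*Proof of Theorem 1.* A convex set and its closure have the same interior. Hence, by Theorem 3, each of statements 2 and 4 implies statement 1. Statement 3 clearly implies statement 2. We now assume statement 1, and prove statements 4 and 3.

Choose a small $\chi\in C^\infty(\partial\Omega)$, positive on $\Gamma$ and zero elsewhere. With $\mathbf n$ the outward normal, put
$$\tilde\Omega=\Omega\cup\{x+\lambda\mathbf n(x):x\in\Gamma,\ 0\le\lambda<\chi(x)\},\qquad\omega=\tilde\Omega\setminus\overline\Omega .$$
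Then $\tilde\Omega$ is a smooth domain, and $\overline\Omega\cap\partial\tilde\Omega=\partial\Omega\setminus\Gamma$.

We check that $\omega$ spans $\tilde\Omega$. Let $O\supset\omega$ be open and chord-closed in $\tilde\Omega$, and let $x\in\Gamma$. By statement 1, some $x'\in\Gamma$ lies outside the tangent hyperplane at $x$. By convexity, the open segment from $x$ to $x'$ lies in $\Omega$ and meets $\partial\Omega$ transversally at both ends. A slight prolongation of it has both ends in $\omega$, so $x\in O$.

Thus $\Gamma\subset O$. The set $O\cap\Omega$ is open and convex, and its closure contains $\Gamma$. By statement 1, it is equal to $\Omega$. Therefore $O=\tilde\Omega$.

Every element of $E_\Gamma$ has a continuous extension to $\tilde\Omega$ that has the same norm and vanishes on $\partial\tilde\Omega$. Solutions of (2) in $\tilde\Omega$ with controls in $\omega$ restrict to trajectories of (1). So Proposition 2 gives statement 4.

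For statement 3, use statement 4 to make $y(T/2)-\hat y(T/2)$ small, and extend this difference to $\tilde\Omega$. Extend the coefficients $P=\hat y$ and $Qw=(w\cdot\nabla)\hat y$ by zero. Lemma 7, applied in $\tilde\Omega$ on $[T/2,T]$, gives a function $w$. The field $\hat y+w|_\Omega$ completes the trajectory. ∎

## 7 Conclusion

In dimension at least two, viscosity can take over one task of the pressure: it stops a fast flow, provided that this flow is made of thin opposite streams. Such streams must be fed from both sides. This is why the convex hull of the control region appears, and why the one-dimensional model needs an additional force.

Three questions remain open. The first is the exact condition in non-convex domains. The second is the condition that replaces the convex hull when a uniform force $u(t)\in\mathbb R^d$ is added, as in [16]. The third is the cost of the controls, which we have not estimated.
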